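# Copula families closed under right truncation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Families of copulas that are preserved when the underlying random vector is truncated from the right are studied. The Clayton, Frank and Ali–Mikhail–Haq families are known examples. For all $d$ and $r$, the $d$-variate copulas that belong to an $r$-dimensional family of this kind are characterized. The only assumption is that the copula is strictly increasing in each argument where it is positive; no density or differentiability is required. The smallest possible $r$ equals $d$ minus the dimension of a Lie algebra of symmetries. After piecewise changes of the marginal scales, this algebra consists of explicit translation, affine and projective blocks. As a consequence, under the same assumption and for $d\ge3$, an exchangeable copula belongs to a truncation-closed family with at most $d-2$ parameters if and only if it is Archimedean, in which case one parameter suffices. The bound $d-2$ is sharp. Related characterizations are obtained for nested copulas with Archimedean sectors and for frailty models.

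**Keywords.** Right truncation, conditional copulas, Archimedean and nested copulas, frailty models, lack-of-memory property, Lie algebras of vector fields.

## 1 Introduction and motivation

Let $U$ follow a $d$-dimensional copula $C$ and let $C_t$ be the copula of $U\mid U\le t$. Juri and Wüthrich (2002) and Charpentier and Segers (2007) found that a bivariate Archimedean copula stays Archimedean when both components are truncated at the same level, and they studied its convergence to a Clayton copula. Hofert (2020) treated arbitrary $d$ and $t$. He showed that the $d$ thresholds act on an Archimedean copula through a single number, a tilt of the generator, and that the Ali–Mikhail–Haq and Frank families are mapped into themselves. These families thus give exact models for truncated losses, and no limit has to be taken.

Which other exact models are there? Every copula $C$ lies in a family that is closed under truncation, namely the one formed by $C$ and all $C_t$. That family is indexed by $d$ parameters, so the question is when fewer suffice.

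The converse results we know of prescribe in advance how truncation is to act. Oakes (2005) and Ahmadi Javid (2009) studied the copulas that no truncation changes. Charpentier and Juri (2006) considered bivariate copulas that are invariant along a curve of thresholds, and Durante and Jaworski (2012) determined those invariant under truncation of one component. Oakes (1989) showed that a smooth bivariate copula is Archimedean if its cross-ratio at $t$ depends only on $C(t)$.

We prescribe only the number of parameters. We call the least dimension of a truncation-closed family containing $C$ the *truncation rank* of $C$. For copulas that are strictly increasing in each argument where they are positive, we obtain the following results.

1) The truncation rank equals $d-\dim\mathfrak g$, where $\mathfrak g$ is a space of componentwise flows that multiply $C$ by constants; see Theorem 3.5. Every saving of parameters is therefore caused by a continuous symmetry.

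2) We bring $\mathfrak g$ into an explicit normal form and so characterize the copulas of rank at most $r$, for all $d$ and $r$; see Theorem 4.3, our main result.

3) An exchangeable copula is either Archimedean, with rank at most $1$, or has rank at least $d-1$; see Theorem 5.2. The value $d-1$ is attained.

4) Small rank forces a copula that is exchangeable within sectors to be nested, and an infinite exchangeable sequence to follow a frailty model; see Corollaries 5.4 and 5.5. For $d=2$, one parameter suffices exactly for Archimedean copulas and copulas with a lack-of-memory property; see Corollary 5.6.

For a portfolio of exchangeable risks truncated at individual limits, 3) leaves no middle ground. Either one number records the effect of all limits on the dependence, or nearly one number per risk is needed. This resembles the Pitman–Koopman–Darmois theorem (see Koopman, 1936), with thresholds in the role of observations and Archimedean copulas in the role of exponential families. Left truncation is covered by passing to survival copulas.

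The main difficulty is that nothing is assumed to be smooth, so the symmetries are at first only homeomorphisms. Their domains shrink under composition, so they do not form a group to which the solution of Hilbert's fifth problem could be applied. We adapt two ideas from that solution, escape times and smoothing by integration (see Tao, 2014), together with Cartan's proof of the closed subgroup theorem. The normal form then follows from Lie's classification of vector fields on the line.

## 2 Right-truncated copulas and similarities

Let $d\ge2$ and let $\mu$ be the probability measure of $C$. Inequalities and minima $\wedge$ are componentwise, and $u<v$ means $u_j<v_j$ for all $j$. We write $C(x;t_{-j})$ for $C(t)$ with $t_j$ replaced by $x$, and
$$\Omega=\{t\in(0,1)^d:C(t)>0\}.$$
For $t\in\Omega$, the margins of $U\mid U\le t$ are $F_{t,j}(x)=C(x\wedge t_j;t_{-j})/C(t)$, and $C_t$ is determined by
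$$C(u\wedge t)=C(t)\,C_t\bigl(F_{t,1}(u_1),\dots,F_{t,d}(u_d)\bigr),\qquad u\in[0,1]^d.\tag{1}$$

**Definition 2.1 (Invertible copulas, truncation-closed families, rank)**

1) $C$ is *invertible* if it is strictly increasing in each argument on $\Omega$. It is *strict* if, in addition, $\Omega=(0,1)^d$.

2) A family of copulas is *truncation-closed* if, with each member $C$, it contains $C_t$ for all $t\in(0,1)^d$ with $C(t)>0$.

3) The *truncation rank* $\operatorname{rk}C$ is the topological dimension of $\{C_t:t\in\Omega\}$ in the uniform metric.

All Archimedean copulas are invertible. Copulas with a positive density are strict, and so are bivariate Marshall–Olkin copulas with parameters in $(0,1)$.

**Remark 2.2 (Rank and number of parameters)**
We use standard facts on separable metric spaces; see Hurewicz and Wallman (1941, Chapters III, IV and VII). Dimension is monotone, is at most the Hausdorff dimension, and equals $k$ for $[0,1]^k$. It is not raised by countable unions of closed sets or by adding a point to a non-empty space.

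A truncation of $C_t$ is again a truncation of $C$. Hence $\operatorname{rk}C$ is the least dimension of a truncation-closed family containing $C$.

We say that $\{C^\theta:\theta\in\Theta\}$, $\Theta\subseteq\mathbb R^r$, has *$r$ parameters* if $\theta\mapsto C^\theta$ is locally Lipschitz, or if it is continuous and injective and $\Theta$ is $\sigma$-compact. In both cases the family has dimension at most $r$.

From now on, $C$ is invertible. For $t\in\Omega$ let
$$\Omega_t=\{u\in\Omega:u\le t\},\qquad I_{t,j}=\{x\in(0,t_j]:C(x;t_{-j})>0\},\qquad B_t=\prod_{j=1}^dI_{t,j}.$$
The interval $I_{t,j}$ is the $j$th projection of $\Omega_t$, and $F_{t,j}$ maps it homeomorphically onto $(0,1]$. The box $B_t$ carries all the mass of $[0,t]$. Interiors are marked by a circle, as in $\Omega_t^\circ$. We also use the pseudometric
$$\rho(u,v)=\mu([0,u]\,\triangle\,[0,v])=C(u)+C(v)-2C(u\wedge v).$$
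It satisfies $|C(u)-C(v)|\le\rho(u,v)\le\|u-v\|_1$. By invertibility, $\rho(u,v)>0$ if $u\in\Omega$ and $v\ne u$.

**Definition 2.3 (Similarity)**
Let $s\in\Omega$. A *similarity on $\Omega_s$* is a map $gu=(g_1(u_1),\dots,g_d(u_d))$, with continuous, strictly increasing $g_j:I_{s,j}\to(0,1)$, such that $C(gu)=\chi C(u)$ on $\Omega_s$ for a constant $\chi>0$, its *factor*.

Restrictions of similarities are similarities, and so are compositions where defined.

**Lemma 2.4 (Equal truncations and similarities)**
Let $s,t\in\Omega$.

1) $C_s=C_t$ if and only if there is a similarity $g$ on $\Omega_s$ with $gs=t$. In that case $g_j=F_{t,j}^{-1}\circ F_{s,j}$, $gB_s=B_t$, and $g$ multiplies $\mu$ and $\rho$ on $B_s$ by $\chi$.

2) Two similarities on $\Omega_s$ that agree at one point of $\Omega_s$ are equal.

3) If $g_n$ are similarities on $\Omega_s$ and $g_np\to p$ for one $p\in\Omega_s$, then $g_n\to\mathrm{id}$ locally uniformly on $B_s$.

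*Proof.* If $C_s=C_t$, the stated map is a similarity by (1). Conversely, let $g$ be a similarity with $gs=t$. Varying only the $j$th argument gives $F_{t,j}\circ g_j=F_{s,j}$, which determines $g$ and shows that $gB_s=B_t$. Every $u\in B_s$ with $C(u)=0$ lies below points of $\Omega_s$ at which $C$ is arbitrarily small, so $C(gu)=\chi C(u)$ holds on all of $B_s$. This gives the statements on $\mu$ and $\rho$ and, by (1), $C_s=C_t$.

For $p\in\Omega_s$ we have
$$C\bigl(g_j(s_j);(gp)_{-j}\bigr)=\frac{C(gp)}{C(p)}\,C(s_j;p_{-j})>0.$$
By invertibility, $gp$ determines $gs$ and hence $g$, which proves 2). The same identity shows that $g_np\to p$ implies $g_ns\to s$. The formula in 1) then gives pointwise convergence of the components, which is locally uniform by monotonicity. ∎

The next lemma shows that a small similarity moves all points by amounts of the same order.

**Lemma 2.5 (Size of a similarity)**

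1) If $g$ is a similarity on $\Omega_s$ and $t\in\Omega_s$, then
$$|\chi-1|\le\frac{\rho(t,gt)}{C(t)},\qquad |F_{t,j}(g_j(x))-F_{t,j}(x)|\le\frac{2\rho(t,gt)}{C(t)},\quad x\in I_{s,j}.$$

2) If $g_n\to\mathrm{id}$ are similarities on $\Omega_s$ and $p,q\in\Omega_s^\circ$, then $\rho(q,g_nq)=O(\rho(p,g_np))$.

*Proof.* 1) The first bound follows from $(\chi-1)C(t)=C(gt)-C(t)$. Let $M_t(x)=C(t)F_{t,j}(x)=\mu\{v\le t:v_j\le x\}$. Then $M_{gt}(g_j(x))=\chi M_t(x)$ and $|M_{gt}-M_t|\le\rho(t,gt)$. Hence
$$|M_t(g_j(x))-M_t(x)|\le\rho(t,gt)+|\chi-1|C(t)\le2\rho(t,gt).$$

2) Summing the last bound over $j$, with $x=q_j$, gives
$$\rho(q,gq)\le2d\,\rho(t,gt)\qquad\text{if }q,gq\le t\le s.\tag{2}$$
Choose a closed cube $Q\subset\Omega_s^\circ$ that lies strictly above $p$ and $q$. Let $o$ be its center and $Q'$ the concentric closed cube of half the size. For large $n$, the map $g=g_n$ sends $Q'$ into $Q$, and $gp$ and $gq$ lie below $Q$. We may assume $g\ne\mathrm{id}$.

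The orbit $o,go,g^2o,\dots$ is monotone in each coordinate. If it stayed in $Q'$, it would converge to a fixed point, contrary to Lemma 2.4 2). Let $N=N_n$ be its first exit time from $Q'$, so that $g^ko\in Q$ for $k\le N$. By (2) and monotonicity of the orbit,
$$N\rho(q,gq)\le2d\sum_{k<N}\rho(g^ko,g^{k+1}o)\le2d\,\|g^No-o\|_1\le2d^2.$$
The maps $g^k$, $k\le N$, are similarities on $\Omega_o$ with factors $C(g^ko)/C(o)\le1/C(o)$. Since $g_n^{N_n}o\notin Q'$, Lemma 2.4 3) shows that no subsequence of $g_n^{N_n}p$ tends to $p$. Thus, for some $c>0$ and all large $n$,
$$c\le\rho(p,g^Np)\le\sum_{k<N}\rho(g^kp,g^kgp)\le N\rho(p,gp)/C(o).$$
Comparing the two displays proves the claim. ∎

## 3 The truncation rank

In this section we differentiate similarities, integrate the resulting vector fields and derive a formula for the rank.

### 3.1 Infinitesimal similarities

The uniform scale is not suitable for differentiation. For $t\in\Omega$ we use instead
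$$y^t_j(x)=\int\mathbf 1\{v_j\le x\}\prod_{k\ne j}\bigl(1-F_{t,k}(v_k)\bigr)\,\mathrm d\mu(v),\qquad y^t(u)=\bigl(y_1^t(u_1),\dots,y_d^t(u_d)\bigr).$$
If $q\in\Omega_t^\circ$, the product is bounded away from zero on $\{v_{-j}\le q_{-j}\}$. Hence there is a constant $K=K(t,q)$ with
$$\rho(u,v)\le K\,\|y^t(u)-y^t(v)\|_1,\qquad u,v\le q.\tag{3}$$
It follows that the continuous function $y_j^t$ is strictly increasing on $I_{t,j}^\circ$. So $y^t$ is a coordinate system on $B_t^\circ$, and $C$ is locally Lipschitz in these coordinates. The same lower bound shows that $y_j^t$ is a Lipschitz function of $y_j^{t'}$ if $t<t'$. We write $y$ for $y^t$ when $t$ is fixed.

**Definition 3.1 (Infinitesimal similarities)**
Let $\mathfrak g_t$ be the vector space of all $X(u)=(X_1(u_1),\dots,X_d(u_d))$, with continuous $X_j:I_{t,j}^\circ\to\mathbb R$, for which there is a constant $\kappa=\kappa(X)$ such that
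$$\sum_{j=1}^dX_j\frac{\partial C}{\partial y_j}=\kappa\,C\qquad\text{almost everywhere on }y(\Omega_t^\circ).\tag{4}$$

**Lemma 3.2 (Flows)**
Let $X\in\mathfrak g_t$ and $p\in\Omega_t^\circ$.

1) The equation $\dot y=X$ has unique solutions in $B_t^\circ$. We denote its local flow by $e^{\tau X}$.

2) If $e^{\tau X}p$ exists, then $e^{\tau X}$ is a similarity on $\Omega_p$ with factor $e^{\tau\kappa(X)}$.

3) If $X(p)=0$, then $X=0$. In particular, $\dim\mathfrak g_t\le d$.

*Proof.* Solutions exist by Peano's theorem. We first use the simplest form of the commutator argument of DiPerna and Lions (1989). Let $C^\epsilon=C*\eta_\epsilon$ be a mollification in the coordinates $y$. By (4),
$$X(y)\cdot\nabla C^\epsilon(y)-\kappa C^\epsilon(y)=\int\bigl(X(y)-X(y')\bigr)\cdot\nabla C(y')\,\eta_\epsilon(y-y')\,\mathrm dy'.$$
This tends to zero locally uniformly on $y(\Omega_t^\circ)$, because $X$ is continuous and $\nabla C$ is locally bounded. Thus every solution starting in $\Omega_t^\circ$ satisfies $C(u(\tau))=e^{\tau\kappa}C(u(0))$, and in particular it cannot leave $\Omega$.

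1) Take two solutions of the $j$th equation that start at the same $x\in I_{t,j}^\circ$. Complete $x$ to a point of $\Omega_t^\circ$, and complete both solutions by the same solutions of the other equations. The two curves have the same values of $C$, so by invertibility they coincide for small times. This proves uniqueness.

2) By uniqueness, the flow on each axis is continuous and strictly increasing. The trajectory of $u\in\Omega_p$ stays below that of $p$, and $C$ is bounded away from zero along it. It therefore remains in a compact subset of $\Omega_t^\circ$ and exists up to time $\tau$.

3) Let $p\le q<t$. For small $\tau$, the map $e^{\tau X}$ is a similarity on $\Omega_q$ that fixes $p$, so it is the identity. Hence $X=0$ on $B_q$, and these boxes exhaust $B_t^\circ$. ∎

Uniqueness implies that $e^Xv$ is defined on an open set of pairs $(X,v)$ and is continuous there; see Hartman (1964, Chapter V). Since $\mathfrak g_t$ is finite-dimensional, the integral equation of the flow gives
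$$y(e^Xv)=y(v)+X(p)+o(|X|)\qquad\text{as }(X,v)\to(0,p),\tag{5}$$
where $|\cdot|$ is any norm on $\mathfrak g_t$.

**Lemma 3.3 (Differentiating similarities)**
Let $t<s$ be points of $\Omega$ and let $y=y^t$.

1) Let $g_n\ne\mathrm{id}$ be similarities on $\Omega_s$ with $g_n\to\mathrm{id}$, and let $\varepsilon_n=\rho(t,g_nt)$. Along a subsequence, $(y\circ g_n-y)/\varepsilon_n$ converges uniformly on $B_t^\circ$ to a non-zero element of $\mathfrak g_t$.

2) Let $h_\sigma$, for small $|\sigma|$, be a continuous local flow of similarities on $\Omega_s$ with $\rho(t,h_\sigma t)=O(|\sigma|)$. Then this flow is generated on $B_t^\circ$ by an element of $\mathfrak g_t$.

*Proof.* 1) We have $\varepsilon_n>0$ by Lemma 2.4 2). Let $x\in I_{t,j}^\circ$ and $w_k=1-F_{t,k}$. For large $n$ we have $g_ns\ge t$, so the integral defining $y_j(g_{n,j}(x))$ extends only over $B_{g_ns}$. Changing variables by Lemma 2.4 1) gives
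$$y_j(g_{n,j}(x))-y_j(x)=\int_{B_s}\mathbf 1\{v_j\le x\}\Bigl(\chi_n\prod_{k\ne j}w_k(g_{n,k}(v_k))-\prod_{k\ne j}w_k(v_k)\Bigr)\,\mathrm d\mu(v).$$
By Lemma 2.5 1), the term in parentheses is at most $2d\,\varepsilon_n/C(t)$ in absolute value. As $\mu$ has uniform margins, the difference quotients are uniformly bounded and uniformly Lipschitz in $x$. By the Arzelà–Ascoli theorem, a subsequence converges uniformly to some $X$. We may also assume $(\chi_n-1)/\varepsilon_n\to\kappa$.

Now divide $C(g_nu)-C(u)=(\chi_n-1)C(u)$ by $\varepsilon_n$. This yields (4) wherever $C$ is differentiable in the coordinates $y$, which is almost everywhere by Rademacher's theorem. Finally, for $p\in\Omega_t^\circ$, Lemma 2.5 2) and (3) give
$$\varepsilon_n=O(\rho(p,g_np))=O(\|y(g_np)-y(p)\|_1).$$
Hence $X(p)\ne0$.

2) By 1), there are $\sigma_n\downarrow0$ for which $(y\circ h_{\sigma_n}-y)/\sigma_n$ converges uniformly to some $X\in\mathfrak g_t$, possibly zero. Summing increments over time steps $\sigma_n$ and passing to the limit gives
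$$y(h_bu)-y(h_au)=\int_a^bX(h_\sigma u)\,\mathrm d\sigma$$
as long as the trajectory stays in $B_t^\circ$. ∎

We now remove the dependence on $t$. Let $t<t'$ and $X'\in\mathfrak g_{t'}$. By (3) and Lemma 3.3 2), the flow of $X'$ is generated on $B_t^\circ$ by some $X\in\mathfrak g_t$. The map $X'\mapsto X$ is linear, since $X_j=(\mathrm dy_j^t/\mathrm dy_j^{t'})X_j'$ on the dense set where this derivative exists. It is injective by Lemma 3.2 3).

Choose $t^*\in\Omega$ for which $m=\dim\mathfrak g_{t^*}$ is minimal. Then $\mathfrak g_t\to\mathfrak g_{t^*}$ is an isomorphism for all $t\in\Omega$ with $t>t^*$. We identify all these spaces and call the result $\mathfrak g$. Since $I_{t,j}^\circ\uparrow(0,1)$ as $t\uparrow(1,\dots,1)$, each $X\in\mathfrak g$ has a local flow on $(0,1)^d$, and Lemma 3.2 holds for all $p\in\Omega$. The condition $X_j(x)=0$ says that $x$ is at rest, so it does not depend on the coordinates.

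### 3.2 A formula for the rank

Let $t=t^*$ or $t>t^*$, and let $p\in\Omega_t^\circ$. By Lemma 3.2 3), there is a linear map $P:\mathbb R^d\to\mathfrak g$ with $P(X(p))=X$ for all $X\in\mathfrak g$. We call
$$T=\{v\in\Omega_t^\circ:P(y(v)-y(p))=0\}$$
a *slice* through $p$. In the coordinates $y$, it is an open subset of an affine space of dimension $d-m$.

Every $v$ close to $p$ can be moved into the slice. Indeed, by (5), the continuous map $X\mapsto X+P(y(e^{-X}v)-y(p))$ sends the closed ball about $0$ of radius $2|P(y(v)-y(p))|$ into itself. By Brouwer's theorem it has a fixed point $X_v$, and so
$$e^{-X_v}v\in T,\qquad X_v\to0\ \text{ as }v\to p.\tag{6}$$

**Proposition 3.4 (Small similarities lie on flows)**
Let $s\in\Omega$, $s>t^*$, and let $g_n\to\mathrm{id}$ be similarities on $\Omega_s$. Then $g_n=e^{X_n}$ for large $n$, where $X_n\to0$ in $\mathfrak g$.

*Proof.* Take a slice through some $p\in\Omega_{t^*}^\circ$, with $t=t^*$. Let $X_n=X_{g_np}$ as in (6) and $h_n=e^{-X_n}g_n$. For large $n$, this is a similarity on $\Omega_s$ with $h_np\in T$, and $h_n\to\mathrm{id}$. Suppose that $h_n\ne\mathrm{id}$ infinitely often. Then Lemma 3.3 1) gives a limit $Y\ne0$ in $\mathfrak g$. But $P(y(h_np)-y(p))=0$ for all large $n$, so $Y=P(Y(p))=0$, a contradiction. ∎

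**Theorem 3.5 (Rank formula)**
If $C$ is invertible, then
$$\operatorname{rk}C=d-\dim\mathfrak g.$$
Moreover, if $T$ is a slice through $p>t^*$, then $v\mapsto C_v$ is injective on a neighborhood of $p$ in $T$.

*Proof.* The distribution functions of $U\mid U\le u$ and $U\mid U\le v$ differ by at most $2\rho(u,v)/C(u)$. As copulas are Lipschitz, (1) gives
$$\|C_u-C_v\|_\infty\le2(d+1)\rho(u,v)/C(u).$$
By (3), $v\mapsto C_v$ is therefore locally Lipschitz in the coordinates $y$. It is constant along flows. By (6), every $p\in\Omega$ has a neighborhood whose image is contained in the image of a slice. Countably many such neighborhoods cover $\Omega$, so $\{C_v:v\in\Omega\}$ has Hausdorff dimension at most $d-m$. Hence $\operatorname{rk}C\le d-m$.

Now let $t^*<s<p$. Suppose that $u_n,v_n\in T$ tend to $p$ and $C_{u_n}=C_{v_n}$. Let $g_n$ be the similarity on $\Omega_{u_n}$ with $g_nu_n=v_n$. Since
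$$F_{v_n,j}(g_{n,j}(s_j))=F_{u_n,j}(s_j)\to F_{p,j}(s_j)\in(0,1),$$
we have $g_ns\to s$. By Proposition 3.4, $g_n=e^{X_n}$ on $\Omega_s$ with $X_n\to0$. By Lemma 2.4 2), the same holds on $\Omega_{u_n}$. Then (5) gives
$$0=P(y(v_n)-y(u_n))=X_n+o(|X_n|).$$
So $X_n=0$ and $u_n=v_n$ for large $n$, which proves injectivity near $p$. Consequently a compact cube of dimension $d-m$ embeds into $\{C_v:v\in\Omega\}$, and $\operatorname{rk}C\ge d-m$. ∎

## 4 Truncation-closed families

### 4.1 Characterization

Let $O_j$ be the open set of all $x\in(0,1)$ with $X_j(x)\ne0$ for some $X\in\mathfrak g$. On an interval where $X_j$ has no zero, the *time coordinate* $z$ of $X$ is defined by $\mathrm dz=\mathrm dy_j/X_j$. This is a continuously differentiable change of coordinate, after which $X_j$ becomes $\partial_z$. Brackets are $[f\partial_z,h\partial_z]=(fh'-hf')\partial_z$, taken on each axis.

The next proof uses the familiar fact that finite-dimensional translation invariant function spaces are analytic; compare Anselone and Korevaar (1964).

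**Lemma 4.1 (Automatic analyticity)**
The time coordinates form an analytic atlas of each $O_j$, in which all elements of $\mathfrak g$ are analytic. Furthermore, $\mathfrak g$ is closed under brackets and $\kappa$ vanishes on brackets.

*Proof.* Fix $X\in\mathfrak g$ and points $t^*<t<s$ of $\Omega$. Let $\tau$ be so small that $e^{\tau X}s$ exists. For $Y\in\mathfrak g$, the maps $h_\sigma=e^{-\tau X}e^{\sigma Y}e^{\tau X}$ form a local flow of similarities on $\Omega_s$. With $t'=e^{\tau X}t$,
$$\rho(t,h_\sigma t)=e^{-\tau\kappa(X)}\rho(t',e^{\sigma Y}t')=O(|\sigma|).$$
By Lemma 3.3 2), this flow is generated on $B_t^\circ$ by some $A_\tau Y\in\mathfrak g$. Comparing factors gives $\kappa(A_\tau Y)=\kappa(Y)$.

At points of $I_{t,j}^\circ$ where $X_j\ne0$, we have $(A_\tau Y)_j(z)=Y_j(z+\tau)$ in the time coordinate of $X$. At interior points of $\{X_j=0\}$, we have $(A_\tau Y)_j=Y_j$. Points of these two kinds are dense, so we can choose $p\in\Omega_t^\circ$ with all coordinates of these kinds. Evaluation at $p$ is injective. It follows that $A_\tau$ is linear and continuous in $\tau$, that $A_0$ is the identity, and that $A_{\tau+\tau'}=A_\tau A_{\tau'}$ for small $\tau,\tau'$.

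Therefore $A_\tau=\exp(\tau D)$ for small $\tau$, where $D$ is a linear map of $\mathfrak g$ with $\kappa\circ D=0$. The identity $Y_j(z+\tau)=(\exp(\tau D)Y)_j(z)$ shows that $Y_j$ is analytic in $z$. As $X$, $Y$ and $t$ are arbitrary, any two time coordinates are analytically related, which proves the first claim.

Differentiating at $\tau=0$ gives $(DY)_j=[X,Y]_j$ on a dense subset of $O_j\cap I_{t,j}^\circ$, hence on all of it. The element $DY$ is determined by its value at $p$, so it does not change when $t$ is increased. Thus $[X,Y]=DY\in\mathfrak g$. ∎

We now define the symmetries that will turn out to be the only possible ones.

**Definition 4.2 (Standard algebras)**
A *scale* is an open subinterval $I$ of one of the $d$ axes $(0,1)$, together with a homeomorphism $z_I$ from $I$ onto a real interval. We require $z_I$ to be unbounded at each endpoint of $I$ other than $0$ and $1$.

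Take at most countably many disjoint scales. Partition them into a possibly empty *translation block* $J_0$, *affine blocks* $J_1,\dots,J_L$ and *projective blocks* $J_{L+1},\dots,J_{L+M}$. Choose finite-dimensional subspaces $H\subseteq\mathbb R^{J_0}\times\mathbb R^L$ and $V_k\subseteq\mathbb R^{J_k}$, $1\le k\le L$. The corresponding *standard algebra* $\mathfrak a$ consists of the systems
$$\dot z_I=\begin{cases}b_I,&I\in J_0,\\ a_kz_I+v_I,&I\in J_k,\ 1\le k\le L,\\ \alpha_k+\beta_k\cos z_I+\gamma_k\sin z_I,&I\in J_k,\ L<k\le L+M,\end{cases}\tag{7}$$
where $(b,a)\in H$, $(v_I)_{I\in J_k}\in V_k$ and $\alpha_k,\beta_k,\gamma_k\in\mathbb R$. Points of an axis that lie in no scale are at rest. Thus
$$\dim\mathfrak a=\dim H+\sum_{k=1}^L\dim V_k+3M.$$
A copula $C$ is *$\mathfrak a$-homogeneous* if there is a linear form $\kappa$ on $H$ such that $C(u(\tau))=e^{\tau\kappa(b,a)}C(u(0))$ along every solution of (7) in $(0,1)^d$.

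**Theorem 4.3 (Characterization of truncation-closed families)**
Let $C$ be an invertible $d$-dimensional copula and let $r\in\{0,\dots,d\}$.

1) $C$ belongs to a truncation-closed family of dimension at most $r$ if and only if $C$ is $\mathfrak a$-homogeneous for a standard algebra $\mathfrak a$ with $\dim\mathfrak a\ge d-r$. More precisely, $\mathfrak g$ is a standard algebra for which $C$ is homogeneous, and no such algebra has larger dimension.

2) If $C$ is strict, then $\mathfrak g$ has no projective block, and at least $d-\operatorname{rk}C$ axes consist of the single scale $(0,1)$.

*Proof.* *Step 1: the action on one interval.* As scales we take the components $I$ of $O_1,\dots,O_d$. Let $\mathfrak g|_I$ be the restriction of $\mathfrak g$ to $I$. Lie's classification states that a finite-dimensional Lie algebra of analytic vector fields on an interval, without common zero, is locally spanned in a suitable coordinate by
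$$\{\partial_z\},\qquad\{\partial_z,z\partial_z\}\qquad\text{or}\qquad\{\partial_z,z\partial_z,z^2\partial_z\};$$
see Olver (1995, Chapter 2). By analyticity, the type is constant on $I$. The first two algebras are solvable and the third is $\mathfrak{sl}_2(\mathbb R)$.

By Levi's theorem (see Jacobson, 1962, Chapter III), $\mathfrak g=\mathfrak s\oplus\mathfrak r$ as vector spaces, where $\mathfrak s$ is a semisimple subalgebra and $\mathfrak r$ is a solvable ideal. Then $\mathfrak s$ vanishes on intervals of the first two types, and $\mathfrak r$ vanishes on those of the third. We can thus treat them separately.

*Step 2: projective blocks.* On an interval of the third type, exactly one simple ideal of $\mathfrak s$ is non-zero, and it is mapped isomorphically onto $\mathfrak g|_I$. Every simple ideal occurs in this way. We form one block for each of them.

In such an ideal choose a basis with $[Z_0,Z_1]=-Z_2$, $[Z_0,Z_2]=Z_1$ and $[Z_1,Z_2]=Z_0$. Let $I$ belong to its block, and identify fields with their coefficients in a local coordinate. At a zero of $Z_0$, the relations give $Z_2=Z_0'Z_1$ and $Z_1=-Z_0'Z_2$, so all three fields would vanish. This is impossible on $I$, so $Z_0$ has a time coordinate $z_I$ on all of $I$. In it, $Z_1'=-Z_2$, $Z_2'=Z_1$ and $Z_1^2+Z_2^2=1$. After a shift of $z_I$, we have $Z_1=\cos z_I$ and $Z_2=\sin z_I$.

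*Step 3: translation and affine blocks.* On an interval of the first type, a generator of $\mathfrak g|_I$ has no zero. On one of the second type, the same holds for a generator of the derived algebra. In the time coordinate of this generator, each $X\in\mathfrak r$ has the form
$$\bigl(a_I(X)z_I+b_I(X)\bigr)\partial_{z_I}$$
with linear forms $a_I$ and $b_I$. Let $J_0=\{I:a_I=0\}$.

Avoiding countably many hyperplanes, choose $X^*\in\mathfrak r$ and put $\lambda_I=a_I(X^*)$ so that $\lambda_I=0$ only if $a_I=0$, and $\lambda_I=\lambda_{I'}$ only if $a_I=a_{I'}$. For $I\notin J_0$, shift $z_I$ so that $b_I(X^*)=0$. The linear map $E:X\mapsto[X,X^*]$ of $\mathfrak r$ then satisfies
$$(E^nX)|_I=\lambda_I^n\,b_I(X)\,\partial_{z_I},\qquad n\ge1.$$
Since $b_I\ne0$ and $b_I\circ E=\lambda_Ib_I$, each $\lambda_I$ is an eigenvalue of $E$. So the $\lambda_I$ take only finitely many non-zero values. These values define the blocks $J_1,\dots,J_L$, and $a_I$ is the same form $a_k$ for all $I\in J_k$.

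Let $\pi_k$ be a polynomial that equals $1$ at the $k$th value and vanishes at the other values and at $0$. Then $\pi_k(E)X\in\mathfrak r$ equals $b_I(X)\partial_{z_I}$ on $J_k$ and vanishes elsewhere. Such elements form the space $V_k$. The remainders $X-\sum_k\pi_k(E)X$ form the space $H$. Together with Step 2, this gives (7).

The form $\kappa$ vanishes on $\mathfrak s$ and on the $V_k$, because these are spanned by brackets. On every $I$, some element of $\mathfrak g$ acts as $\partial_{z_I}$. By uniqueness, its flow cannot reach a point at rest in finite time, so $z_I$ is unbounded where required. Finally, a trajectory either stays in $\Omega$ or has $C=0$ throughout. Hence $\mathfrak g$ is standard and $C$ is $\mathfrak g$-homogeneous.

*Step 4: maximality.* Let $C$ be $\mathfrak a$-homogeneous for any standard algebra $\mathfrak a$, and write $e^Z$ for the time-one map of $Z\in\mathfrak a$. By the condition on the endpoints of scales, its components are continuous and strictly increasing, and they depend continuously on $Z$. As in Lemma 3.2 2), $e^Z$ is a similarity on $\Omega_v$ whenever $v\in\Omega$ and $e^Zv$ exists.

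Since $\mathfrak a$ is finite-dimensional, there are $s>t^*$ and finitely many points $x_i\in I_{s,j_i}^\circ$, lying in scales, such that $Z\mapsto(Z(x_i))_i$ is injective. In the coordinates $z_I$, this is the derivative at $0$ of the smooth map $Z\mapsto(e^Zx_i)_i$. So a small $Z$ is determined by the restriction of $e^Z$ to $B_s$.

Take a slice $T$ through $p>s$ and consider $(Z,v)\mapsto e^Zv$ near $(0,p)\in\mathfrak a\times T$. If $e^Zv=e^{Z'}v'$, then $C_v=C_{v'}$, so $v=v'$ by Theorem 3.5. Lemma 2.4 2) now gives $e^Z=e^{Z'}$ on $B_s$, so $Z=Z'$. The map is thus a continuous injection into $\mathbb R^d$. Hence $\dim\mathfrak a+d-m\le d$, that is, $\dim\mathfrak a\le\dim\mathfrak g$. With Theorem 3.5, this proves 1).

*Step 5: strict copulas.* Now $\Omega=(0,1)^d$. Suppose that there is a projective block. By Lemma 3.2 3), its field $Z_1=\cos z\,\partial_z$ has no zero on at least one axis. That axis is then a single scale of the block, with bounded $z_I$. By Lemma 3.2 2), the translations $e^{\tau Z_0}$ are defined on all of $(0,p]$ for small $\tau$ of either sign. This is impossible for bounded $z_I$.

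Finally, choose $p$ with $p_j\notin O_j$ whenever $O_j\ne(0,1)$. Evaluation at $p$ is injective, so at least $\dim\mathfrak g$ axes have $O_j=(0,1)$. ∎

**Remark 4.4 (Explicit form)**
Let $C$ be strict and suppose that every axis is a single scale $z_j=z_j(u_j)$ of $\mathfrak g$. Choose matrices $A_k$ of full row rank with kernels $V_k$. Theorem 4.3 then says that
$$C(u)=\Psi\bigl(z_{J_0},A_1z_{J_1},\dots,A_Lz_{J_L}\bigr),$$
where, at each point and for small $(b,a)\in H$,
$$\Psi(x_0+b,e^{a_1}x_1,\dots,e^{a_L}x_L)=e^{\kappa(b,a)}\,\Psi(x_0,x_1,\dots,x_L).$$
So $C$ is a weighted homogeneous function of linear combinations of transformed margins. Its rank is the number of real arguments of $\Psi$ minus $\dim H$. For a general strict copula, a representation of this form holds on each product of scales.

### 4.2 Examples

**Example 4.5 (Frailty, Marshall–Olkin and scale models)**

1) Let $\Psi$ be the Laplace transform of a random vector in $(0,\infty)^k$, and let $A$ be a non-negative $k\times d$ matrix without zero column. The survival copula of the survival function $\Psi(Az)$, $z\in[0,\infty)^d$, is homogeneous for a translation block with $H=\ker A$. Its rank is at most $k$. For $k=1$ this is the exponential tilting in Hofert (2020).

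2) If the frailties in 1) are independent and gamma distributed and $A$ has rank $k$, a shift of $z$ gives $C=\prod_{i=1}^k(Az)_i^{-\nu_i}$ up to a constant factor. This is an affine block with $V_1=\ker A$ and $H=\mathbb R$, so the rank is at most $k-1$. The case $k=1$ is the Clayton copula.

3) In the scales $z_j=-\alpha_j\log u_j$, the bivariate Marshall–Olkin copula equals $\exp(z_1\wedge z_2-z_1/\alpha_1-z_2/\alpha_2)$. It is homogeneous under translation in the direction $(1,1)$. This explains why the formulas in Hofert (2020, Example 2.8) involve the thresholds only through $t_1^{\alpha_1}/t_2^{\alpha_2}$.

4) Let $U_1$ be uniform and let $N$ be independent and standard normal. The distribution function $\int_0^u\Phi(vx)\,\mathrm dv$ of $(U_1,N/U_1)$ is multiplied by $e^\tau$ under $(u,x)\mapsto(e^\tau u,e^{-\tau}x)$. Here the point $x=0$ is at rest and splits the second axis into two scales.

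The next result shows that, with one scale per axis, every non-degenerate system (7) is realized by a copula.

**Proposition 4.6 (Existence)**
Let $\mathfrak a$ be an algebra of the form (7) in $d$ real variables and let $\kappa$ be a linear form on $H$. Suppose that, for some $z^0\in\mathbb R^d$, the map $Z\mapsto Z(z^0)$ is injective and its range contains no coordinate vector. Then some invertible copula is $\mathfrak a$-homogeneous with this $\kappa$.

*Proof.* Some covector with only non-zero entries annihilates the range. Extend $\kappa$ to $\mathfrak a$ by $\kappa(Z)=\kappa(b,a)$; it vanishes on brackets. By Frobenius' theorem, there are smooth functions $R$ and $h$ near $z^0$ with $ZR=0$ and $Zh=\kappa(Z)$ for all $Z\in\mathfrak a$, such that $R(z^0)=0$ and $\mathrm dR(z^0)$ is this covector. Reflect coordinates so that all $\partial_jR>0$, and let $F=e^hR_+^{d+1}$. Then
$$\partial_1\cdots\partial_dF=e^hR_+\Bigl((d+1)!\prod_j\partial_jR+O(R)\Bigr)\ge0$$
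near $z^0$, and likewise $\partial_jF>0$ where $F>0$. For small $\delta$ and much smaller $\epsilon$, the function $F$ vanishes on the lower faces of $\prod_j[z_j^0-\delta,z_j^0+\epsilon]$. After normalization it is a distribution function on this box, and its copula has the required properties. ∎

For example, the hypothesis holds for one projective block with $d\ge4$, because a non-zero function $\alpha+\beta\cos z+\gamma\sin z$ has at most two zeros per period.

## 5 Archimedean and related copulas

We now add exchangeability. If $C$ is symmetric in its first $n$ arguments, we use coordinates $y^t$ with $t_1=\dots=t_d$. Then $y_1^t=\dots=y_n^t$, and by (4), permuting the first $n$ components maps $\mathfrak g$ to itself and preserves $\kappa$.

**Proposition 5.1 (Exchangeable groups of arguments)**
Let $C$ be invertible and symmetric in its first $n\ge2$ arguments. Then one of the following holds.

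1) There is an Archimedean generator $\psi$ such that
$$C(u)=C\Bigl(\psi\Bigl(\sum_{j=1}^n\psi^{-1}(u_j)\Bigr),1,\dots,1,u_{n+1},\dots,u_d\Bigr).$$

2) Every $X\in\mathfrak g$ satisfies $X_1=\dots=X_n$, and $\operatorname{rk}C\ge n-1$.

*Proof.* If $X_1=\dots=X_n$ for all $X$, evaluation at a diagonal point gives $\dim\mathfrak g\le d-n+1$, and 2) holds. Otherwise there is $X\in\mathfrak g$ with $X_1\ne X_2$. Subtracting its image under the transposition of the first two components gives
$$0\ne Y=(f,-f,0,\dots,0)\in\mathfrak g,\qquad\kappa(Y)=0.$$
Suppose that $f(x)=0$, and choose $u\in\Omega$ with $u_2=x$. Along the trajectory of $u$, only the first coordinate can move while $C$ stays constant. By invertibility $Y(u)=0$, so $Y=0$, a contradiction. Hence $f$ has no zero. Let $\varphi:(0,1)\to\mathbb R$ be its time coordinate, with the sign of $Y$ chosen so that $\varphi$ decreases.

By symmetry, $C$ is unchanged if one of $\varphi(u_1),\dots,\varphi(u_n)$ is increased and another is decreased by the same amount. The level sets of their sum are convex in these coordinates. So $C$ depends on $u_1,\dots,u_n\in(0,1)$ only through this sum.

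Suppose that $\varphi(1-)=-\infty$ and fix $x<x'$. For each $w$ there is $w'>w$ with $\varphi(x)+\varphi(w')=\varphi(x')+\varphi(w)$, and so $C(x,w',\dots)=C(x',w,\dots)$. Letting $w$ and the remaining arguments tend to $1$ gives $x=x'$, a contradiction. We may thus normalize $\varphi(1-)=0$.

Let $\psi=\varphi^{-1}$ on $[0,\varphi(0+))$ and $\psi=0$ beyond. If the sum is less than $\varphi(0+)$, move within its level set so that $u_2,\dots,u_n\to1$. Otherwise move so that $u_1\to0$. In both cases 1) follows by continuity. ∎

**Theorem 5.2 (Exchangeable copulas)**
Let $C$ be an exchangeable, invertible $d$-dimensional copula.

1) If $C$ is Archimedean, then $\operatorname{rk}C\le1$. Otherwise $\operatorname{rk}C\ge d-1$. In particular, for $d\ge3$, $C$ belongs to a truncation-closed family with at most $d-2$ parameters if and only if it is Archimedean.

2) If $C$ is strict and not Archimedean, write $C(u)=\bar F(\varphi(u_1),\dots,\varphi(u_d))$ with $\varphi(x)=-\log C(x,\dots,x)$. Then $\operatorname{rk}C=d-1$ if and only if $\bar F$ has the lack-of-memory property of Marshall and Olkin (1967),
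$$\bar F(z_1+\tau,\dots,z_d+\tau)=e^{-\tau}\bar F(z),\qquad z\in[0,\infty)^d,\ \tau\ge0.$$

*Proof.* 1) An Archimedean copula is homogeneous for the translation block $z_j=\psi^{-1}(u_j)$ with $H=\{b:\sum_jb_j=0\}$, so its rank is at most $1$. Every level set of $C$ in $\Omega$ meets the diagonal. Hence the copulas $C_{(x,\dots,x)}$, $x\le1$, form a truncation-closed family, which is locally Lipschitz in $x$ by the first estimate in the proof of Theorem 3.5. If $C$ is not Archimedean, apply Proposition 5.1 with $n=d$.

2) The lack-of-memory property is homogeneity for a one-dimensional standard algebra, so it implies $\operatorname{rk}C\le d-1$. Conversely, let $0\ne X\in\mathfrak g$. By Proposition 5.1, $X=(f,\dots,f)$. By Lemma 3.2 3) at diagonal points, $f$ has no zero. The diagonal is thus a trajectory along which $C$ is not constant, so we may normalize $\kappa(X)=-1$. Then $\varphi$ is a time coordinate of $f$, and the claim follows. ∎

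**Example 5.3 (Sharpness)**
For $\alpha\in(0,1)$, the copula $C(u)=(\min_ju_j)^\alpha\prod_ju_j^{1-\alpha}$ is strict and exchangeable and has the lack-of-memory property. It is an extreme value copula but not a Gumbel copula, so it is not Archimedean; see Genest and Rivest (1989). Its rank is therefore exactly $d-1$.

Invertibility cannot be dropped from Theorem 5.2. The comonotonicity copula is exchangeable and has rank $0$, but it is not Archimedean.

**Corollary 5.4 (Nested copulas)**
Let $C$ be invertible and exchangeable within each of $S$ sectors that partition its arguments as $u=(u^{(1)},\dots,u^{(S)})$. If every sector has at least $\operatorname{rk}C+2$ members, then
$$C(u)=C^{(0)}\bigl(C^{(1)}(u^{(1)}),\dots,C^{(S)}(u^{(S)})\bigr)$$
with Archimedean copulas $C^{(1)},\dots,C^{(S)}$ and an $S$-dimensional margin $C^{(0)}$ of $C$. Conversely, every invertible copula of this form has rank at most $S$.

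*Proof.* Apply Proposition 5.1 to each sector in turn. For the converse, use the inverse generators as scales. The translations that sum to zero within each sector form a standard algebra of dimension $d-S$. ∎

For infinite sequences, a condition in a single dimension determines the whole stochastic model.

**Corollary 5.5 (Frailty models)**
Let $U_1,U_2,\dots$ be an exchangeable sequence of standard uniform random variables. Suppose that, for one $d\ge4$, the copula of $(U_1,\dots,U_d)$ is invertible and has rank at most $d-2$. Then there is a random variable $V\in(0,\infty)$, with Laplace transform $\psi$, given which the $U_j$ are independent with distribution function $\exp(-V\psi^{-1}(x))$.

*Proof.* By de Finetti's theorem, the $U_j$ are conditionally independent with a common random distribution function $G$. By Theorem 5.2, $\mathbb E\prod_{j=1}^dG(u_j)$ is an Archimedean copula with some generator $\psi$. This generator is positive everywhere, because $\mathbb E\,G(x)^d\ge x^d$. Let $W(a)=G(\psi(a))$. The margins of orders four, three and two give
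$$\mathbb E\bigl(W(a)W(b)-W(a+b)\bigr)^2=(1-2+1)\,\psi(2a+2b)=0.$$
So, almost surely, $W(a+b)=W(a)W(b)$ for all positive rationals $a,b$. As $W$ is monotone, $W(a)=e^{-Va}$ for some $V\in[0,\infty]$. Finally, $\mathbb E\,e^{-Va}=\psi(a)$, and $\psi(0+)=1$ and $\psi(\infty)=0$ give $0<V<\infty$. ∎

In two dimensions, the same two alternatives appear without any exchangeability.

**Corollary 5.6 (Bivariate copulas)**
An invertible bivariate copula has rank at most $1$ if and only if it is Archimedean or there are scales in which the flow $\dot z_I=1$ multiplies $C$ by $e^{-\tau}$ in time $\tau$.

*Proof.* Both conditions suffice by Theorem 4.3. Conversely, let $0\ne X\in\mathfrak g$. If $\kappa(X)\ne0$, normalize it to $-1$ and take as scales the time coordinates on the components of $\{X_j\ne0\}$.

If $\kappa(X)=0$, we argue as in Proposition 5.1. The components $X_1$ and $X_2$ have no zeros, and they have opposite signs since $C$ is constant along the flow. Hence $C(u)=\psi(\varphi_1(u_1)+\varphi_2(u_2))$ with decreasing $\varphi_j$, which can again be normalized by $\varphi_j(1-)=0$. The margins give $\psi\circ\varphi_j=\mathrm{id}$. Since $\psi$ is strictly decreasing where it is positive, $\varphi_1=\varphi_2$, and $C$ is Archimedean. ∎

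## 6 Conclusion

We asked how many parameters a model needs in order to remain exact under right truncation. For invertible copulas, the least dimension of such a model is $d$ minus the dimension of a Lie algebra of similarities; see Theorem 3.5. This algebra always has the form (7); see Theorem 4.3. Tilted Archimedean copulas, the invariance of Clayton copulas and the formulas for truncated Marshall–Olkin copulas are instances of this one description. Among exchangeable invertible copulas in dimension $d\ge3$, only the Archimedean ones need fewer than $d-1$ parameters; see Theorem 5.2.

Two questions remain open. The first is to extend the classification to copulas that are not invertible, for which truncation can collapse interior intervals of an axis. The second is to describe, for a given standard algebra, exactly which homogeneous functions are copulas. Proposition 4.6 shows only that such functions exist.
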